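\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[margin=1.1in]{geometry}
\usepackage[small,compact]{titlesec}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}

\begin{document}

\title{On the optimality of the triangular grid\\ for decoding small displacements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}

Why is the grid of a grid cell triangular? Papadimitriou \cite{P} suggested that it solves a joint problem: the neurons must be sensitive to small displacements, and the displacement must be computable from the change in their firing rates, without knowledge of position. We prove a precise form of this suggestion. We consider populations of shifted tuning curves with bounded signal power, under isotropic Gaussian noise whose spectrum has a unique nondegenerate minimum at a positive frequency. Suppose that the displacement has a uniformly random direction and is small enough. Then Fisher information plus any fixed positive multiple of the mean-square accuracy of the best decoder is maximized by exactly one power spectrum, up to rotation: three equal plane waves at $120^\circ$. The competing codes may have any lattices and any number of waves. The heart of the proof is a sharp inequality for closed equilateral pentagons. The conclusion fails when the noise is very weak. However, among maximally sensitive codes, the triangular grid remains the unique optimum at \emph{every} noise level for telling forward from backward with a readout of degree at most four. In three dimensions, among codes maximally sensitive in their worst direction, the body-centered cubic grid is the best at telling a small displacement from its reverse.

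\section{Introduction}

The firing fields of a grid cell lie on a triangular lattice \cite{Haft}, and these cells are thought to support path integration. Papadimitriou \cite{P} asked whether the second fact explains the first. On the circle, he showed that the shifted tuning curves most sensitive to small displacements are near-sinusoids, at the frequency where the noise is weakest. In the plane he needed to assume a product form, and the angle of $120^\circ$ was left unexplained. He proposed that the angle comes from a second requirement. A path integrator should recover the displacement from the \emph{change} in firing rates alone, since position is what it is trying to compute. The triangular grid might then be the joint optimum of sensitivity and accuracy of decoding. Is it?

We show that for small displacements it is (Theorem \ref{main}). Sensitivity alone selects a wavelength and nothing more: square grids, triangular grids and quasiperiodic patterns all tie. Decoding breaks the tie, for a simple reason. Half a period away, a sinusoid responds to a step backward exactly as it responds here to a step forward. The same is true of two plane waves in different directions, so with two waves the decoder cannot improve on the guess that the animal did not move. The ambiguity is lifted only if an \emph{odd} number of wave vectors sum to zero.

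The shortest such relation among vectors of equal length is an equilateral triangle, and one might expect the matter to end there. But by symmetry such triangles contribute nothing to the mean-square accuracy at their own order. The leading term is a weighted count of closed equilateral \emph{pentagons}. Pentagons are flexible, and many non-triangular codes contain them. We prove that the six wave vectors of the triangular grid nevertheless have the largest count (Theorem \ref{pent}). We then show that this grid is the exact optimum, and not just the limit of optima.

Small signal-to-noise ratio is needed here (Proposition \ref{large}). It is not needed if we restrict ourselves to maximally sensitive codes, and ask how well the simplest possible readout, a cubic polynomial, tells a displacement from its reverse (Theorem \ref{cubic}). Finally, in three dimensions, the task of telling a small displacement from its reverse selects the body-centered cubic grid from among the codes with the best worst-direction sensitivity (Theorem \ref{space}).

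\paragraph{Related work:}
Normative theories of grid cells are reviewed in \cite{DW}. Several obtain the triangular lattice by comparing lattices for resolution or economy \cite{MSH,WPB}, or by requiring a locally isometric representation \cite{Xu}. The recent construction in \cite{Kunin} takes it as the discretization of space. In \cite{Dordek,Sorscher} a preferred wavelength is combined with nonnegativity of firing rates. Triples of wave vectors summing to zero are central to \cite{Sorscher}, where they enter through that constraint; we use neither nonnegativity nor packing. Closest in aim is \cite{RASD}, where the triangular arrangement is derived as the most parsimonious way to code direction by sequences of active cells. That model has binary neurons and discretized space, and does not address estimation in noise.

We borrow several tools. It is known from multi-reference alignment \cite{BRW} that estimation under an unknown shift and strong noise is governed by the first informative moment. Lemma \ref{smooth} uses the Gaussian interpolation of spin glass theory \cite{GT}. That two points of a circle are determined by their nonzero sum is the basis of \cite{Z}. The idea that triangles of wave vectors favor the body-centered cubic lattice goes back to \cite{AM}, for a different functional.

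\section{The optimal code is triangular}

As in \cite{P}, a population consists of shifted copies of one tuning curve $f$ on a torus. We allow any flat torus, and we take all shifts: the neuron $y$ has mean rate $f(x-y)$ when the animal is at $x$. There may be several populations, on different tori and with independent noise.

The noise in the measured change of firing rates is Gaussian, with isotropic correlations. That is, the plane waves are the eigenfunctions of its covariance, and the eigenvalue of the wave vector $k$ is a positive number $N(|k|)$. We assume that there is one quietest frequency, which we scale to be $1$. Precisely, we assume that $g(\rho)=N(1)/N(\rho)$ is $C^2$ near $1$, that $g''(1)<0$, and that $g$ is bounded above by a number less than $1$ outside each neighborhood of $1$. Then for some $\gamma\in(0,1]$,
\begin{equation}\label{gap}
1-g(|k|)\ge\gamma\,\delta(k)^2,\qquad\text{where }\ \delta(k)=\min\{1,\,\big||k|-1\big|\}.
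\end{equation}

The signal power $\int|\nabla f|^2$, summed over the populations, is at most one. Let $\mu(k)$ be the part of it carried by the wave vector $k$. Nothing below depends on the tuning curves except through $\mu$, so we define a \emph{code} to be any countably supported function
$$\mu:\R^2\setminus\{0\}\to[0,\infty),\qquad \mu(-k)=\mu(k),\qquad \sum_k\mu(k)\le1 .$$
We write $\nu(k)=g(|k|)\mu(k)$. Up to a constant factor, the Fisher information matrix is $I=\sum_k\nu(k)\,kk^T/|k|^2$. The \emph{sensitivity} of the code is its trace,
$$S(\mu)=\sum_k\nu(k)\le1 .$$
Equality holds for every code that puts full power on the unit circle.

Now let the animal move from $x-\eps v/2$ to $x+\eps v/2$. Here $v$ has a fixed rotation-invariant distribution with $0<|v|\le1$. The position $x$ is independent of $v$ and completely unknown: the phases $e^{ik\cdot x}$ have their limiting joint distribution for $x$ uniform in a large disc, so that $\E\, e^{ik\cdot x}=0$ for $k\ne0$. After normalizing the noise, the Fourier coefficients of the change in firing rates are
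\begin{equation}\label{obs}
Y_k=i\sqrt{t\,\nu(k)}\;\phi_k(v)\,e^{ik\cdot x}+\xi_k,\qquad
\phi_k(v)=\frac{2\sin(\eps\, k\cdot v/2)}{\eps|k|}.
\end{equation}
Here $t=\eps^2/N(1)$ is the signal-to-noise ratio, and the $\xi_k$ are standard complex Gaussians, independent except that $\xi_{-k}=\bar\xi_k$. Notice that $|\phi_k|\le1$. We treat $\eps$ and $t$ as separate parameters, and we allow $\eps=0$, meaning $\phi_k(v)=k\cdot v/|k|$. This is the linearized model of \cite{P}.

The decoder sees $Y$ and estimates $v$, by any method. The \emph{accuracy} of the code is the amount by which the best decoder reduces the mean-square error:
$$A(\mu)=\E|v|^2-\min_{\hat v}\E|v-\hat v(Y)|^2=\E\big|\E[v\mid Y]\big|^2 .$$

A \emph{triangular grid} is a code with $\mu=1/6$ on the vertices $\pm k_1,\pm k_2,\pm k_3$ of a regular hexagon centered at the origin. As a single population, its tuning curve is a constant plus a multiple of $\sum_j\cos(k_j\cdot x+\alpha_j)$. Whatever the phases $\alpha_j$, the periods form a triangular lattice.

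\begin{theorem}\label{main}
There is a $\kappa>0$, depending only on $g$ and the distribution of $v$, with the following property. If $0\le\eps\le\kappa$, $0<t\le\kappa$ and $0<\lambda\le\kappa/t^3$, then
$$J(\mu)=S(\mu)+\lambda A(\mu)$$
has a unique maximizer over all codes, up to rotation, and this maximizer is a triangular grid.
\end{theorem}

In particular, for any fixed noise and any fixed $\lambda>0$, the conclusion holds for all small enough $\eps$. It also holds if $S$ is replaced by $2\sqrt{\det I}$ or by twice the least eigenvalue of $I$, since these are at most $S$ and equal $S$ on triangular grids. The proof takes the next three sections. Constants denoted by $C$, or implicit in $O(\cdot)$, never depend on the code, on $\lambda$, or on $\eps,t\le1$.

\section{Accuracy counts pentagons}

We need an expansion of $A$ in powers of $t$ that is uniform in the number of waves.

\begin{lemma}\label{smooth}
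Let $\omega$ be a random state and $u(\omega)$ a vector with $|u|\le1$. Let $Y$ be a bounded signal $s(\omega)\in\ell^2$ plus independent standard Gaussian noise in each coordinate. Then $\E|\E[u\mid Y]|^2$ is a function $\mathcal A(Q)$ of the kernel $Q(\omega,\omega')=\langle s(\omega),s(\omega')\rangle$. On the convex cone of such kernels, with the supremum norm, $\mathcal A$ has derivatives of all orders, and the $n$th is bounded by a constant depending only on $n$.

The $n$th Taylor term of $\mathcal A$ at $0$ is a universal finite linear combination of the quantities
\begin{equation}\label{graph}
\E\Big[u(\omega_1)\cdot u(\omega_2)\prod_{\text{edges }ab}Q(\omega_a,\omega_b)\Big].
\end{equation}
Here the $\omega_a$ are independent copies of $\omega$, indexed by the vertices of a loopless multigraph with $n$ edges. The graph whose edges all join $1$ to $2$ has coefficient $1/n!$.
\end{lemma}

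\begin{proof}
Let $X$ be a centered Gaussian process with covariance $Q$. Put $L(\omega)=e^{X(\omega)-Q(\omega,\omega)/2}$ and $Z=\E_\omega L(\omega)$; these are likelihood ratios relative to pure noise. For a bounded function $\psi$ of $d$ states, define
$$[\psi]_Q=\E_X\Big[Z^{1-d}\;\E_{\omega_1,\dots,\omega_d}\,\psi\,L(\omega_1)\cdots L(\omega_d)\Big].$$
Since $\E Z=1$, we have $|[\psi]_Q|\le\sup|\psi|$. By Bayes' rule, $\mathcal A(Q)=[u(\omega_1)\cdot u(\omega_2)]_Q$.

Given a second kernel $Q+B$ with an independent process $X'$, the process $\sqrt{1-\alpha}\,X+\sqrt\alpha\,X'$ has covariance $Q+\alpha B$. All moments of $Z$ and $1/Z$ are finite, by Jensen's inequality, so we may differentiate in $\alpha$ and use Gaussian integration by parts. The diagonal terms cancel against the derivative of $-Q(\omega,\omega)/2$. Writing $B_{ab}=B(\omega_a,\omega_b)$, what remains is
$$\frac{d}{d\alpha}[\psi]_{Q+\alpha B}=\Big[\psi\cdot\Big(\sum_{a<b\le d}B_{ab}-(d-1)\sum_{a\le d}B_{a,d+1}+\binom d2B_{d+1,d+2}\Big)\Big]_{Q+\alpha B}.$$
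The right side is a bracket of the same kind, with $d+2$ states, so the formula can be iterated. This gives the derivatives and their bounds. At $Q=0$ the bracket is an ordinary expectation, and $B_{12}$ has coefficient one in each factor.
\end{proof}

We apply the lemma with $\omega$ consisting of $v$ and the phases, and with $u=v$. The kernel of (\ref{obs}) is $tQ$, where
$$Q(\omega,\omega')=\sum_k\nu(k)\,\phi_k(v)\phi_k(v')\,e^{ik\cdot(x-x')},\qquad |Q|\le1 .$$
Taylor's formula with integral remainder gives
\begin{equation}\label{taylor}
A=\sum_{n=0}^5t^nA_n+t^6R,
\end{equation}
where $A_n$ is homogeneous of degree $n$ in $Q$, and $R$ and its first two derivatives in $Q$ are bounded uniformly in $t$.

Which graphs contribute? Expanding each $Q$ in (\ref{graph}) labels each edge $e$, oriented arbitrarily, by a wave vector $k_e$ with weight $\nu(k_e)$. Averaging over the positions kills the term unless it is \emph{balanced}: the vectors flowing out of each vertex sum to zero. Averaging over the displacements gives a factor of modulus at most one at each vertex. At the vertices $1$ and $2$ this factor is, up to sign, the vector
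$$m(k_1,\dots,k_d)=\E\big[v\,\phi_{k_1}(v)\cdots\phi_{k_d}(v)\big],$$
where $k_1,\dots,k_d$ are the outflowing vectors. It vanishes for even $d$, by the symmetry $v\mapsto-v$. A vertex of degree one cannot be balanced. So both vertices have odd degree at least three, and $A_0=A_1=A_2=0$.

If three \emph{unit} vectors sum to zero, rotation by $120^\circ$ permutes them. It therefore fixes their $m$, which must be zero. Now $m$ is bounded, and it is smooth near the unit circle, uniformly in $\eps$. Hence, whenever $k_1+k_2+k_3=0$,
$$|m(k_1,k_2,k_3)|\le C\big(\delta(k_1)+\delta(k_2)+\delta(k_3)\big).$$
For $n=3,4$ the vertices $1$ and $2$ both have degree three, so
\begin{equation}\label{term}
\text{each term of $A_3$ and $A_4$ has modulus at most }\ C\sum_e\delta(k_e)^2\,\prod_e\nu(k_e).
\end{equation}
For $n=5$, either one of them has degree three or all edges join $1$ to $2$. Writing $\Delta=\sum_k\mu(k)\delta(k)^2$, we conclude that
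\begin{equation}\label{expand}
A_3,A_4=O(\Delta),\qquad A_5=\frac{P_\eps(\nu)}{120}+O(\sqrt\Delta),
\end{equation}
where
$$P_\eps(\nu)=\sum_{k_1+\dots+k_5=0}\nu(k_1)\cdots\nu(k_5)\,|m(k_1,\dots,k_5)|^2 .$$

Let us compute the weight of a closed pentagon when $\eps=0$ and its sides are unit complex numbers $z_1,\dots,z_5$. Write $e_j$ for the elementary symmetric polynomials. Since $\phi_z(v)=(z\bar v+\bar zv)/2$, averaging over the direction of $v$ gives $|m|=2^{-5}\,\E|v|^6\,|e_2(z_1^2,\dots,z_5^2)|$. Here $e_1(z)=0$ and $e_4(z)=e_5(z)\overline{e_1(z)}=0$, so $e_2(z_1^2,\dots,z_5^2)=e_2^2-2e_1e_3+2e_4=e_2(z)^2$. Thus
\begin{equation}\label{weight}
|m|^2=\beta W,\qquad \beta=\big(\E|v|^6/32\big)^2,\qquad W=|e_2(z)|^4=\tfrac1{16}\,|z_1^2+\dots+z_5^2|^4 .
\end{equation}

\section{The hexagon has the largest pentagon count}

\begin{theorem}\label{pent}
Let $\nu$ be a probability measure on the unit circle, invariant under $z\mapsto-z$, and let $z_1,\dots,z_5$ be independent samples from it. Then
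$$\Pi(\nu)=\E\big[W\cdot\mathbf 1\{z_1+\dots+z_5=0\}\big]\le\frac5{108},$$
with equality if and only if $\nu$ is uniform on the vertices of a regular hexagon.
\end{theorem}

\begin{proof}
Four sides of a closed pentagon determine the fifth, so only atoms contribute. By homogeneity we may assume that $\nu$ is purely atomic. We use a letter such as $a$ both for a line through the origin and for its $\nu$-measure, and $\va$ for a unit vector on it. Three lines at mutual angles of $60^\circ$ will be called a \emph{hexagon}; the hexagons partition the lines. A \emph{pentagon} is a multiset of five unit vectors with sum zero, identified with its negative. It is \emph{proper} if no two of its vectors are opposite.

\medskip\noindent\emph{The weights.}
An improper pentagon is an equilateral triangle together with an opposite pair, and has $W=1$. We claim that every pentagon has
$$W\le W_0=(5/4)^4 .$$
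The $z_i$ are the roots of $z^5+e_2z^3-e_3z^2-e_5$, and $e_3=e_5\bar e_2$. By the Gauss--Lucas theorem, the roots $\zeta_1,\zeta_2,\zeta_3$ of $5z^3+3e_2z-2e_3$ lie in the closed unit disc. They sum to zero, so the Blaschke product $F(z)=\prod_j(z-\zeta_j)/(1-\bar\zeta_jz)$ has $|F(0)|=2|e_2|/5$ and $|F'(0)|=3|e_2|/5$. The Schwarz--Pick inequality $|F'(0)|\le1-|F(0)|^2$ now gives $|e_2|\le5/4$.

\medskip\noindent\emph{Proper pentagons.}
Two unit vectors are determined by their sum, if it is nonzero. Consequently four unit vectors with sum zero form two opposite pairs. We deduce four facts.

\begin{enumerate}
\item[(i)] A proper pentagon is determined by any three of its vectors. It is therefore also determined by its multiset of lines, since two choices of five signs agree, or disagree, in at least three places.

\item[(ii)] No two of its vectors are at $120^\circ$. Otherwise their sum would be a unit vector, and two of the other three would be opposite.

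\item[(iii)] At most two of its vectors lie on the lines of any one hexagon. By (ii), three such vectors would be $\va,\va,\va$, or $\va,\va,\vb$ with an angle of $60^\circ$. Their sum would be longer than $2$.

\item[(iv)] Three distinct lines are used together by at most three proper pentagons. By (iii) we may assume that they are not a hexagon. They cut a half-turn into angles $\theta_1\le\theta_2\le\theta_3$ with $\theta_1<60^\circ$. Up to an overall sign, there are four ways to choose a vector on each line. For one of them the sum has squared length $3+2(\cos\theta_1+\cos\theta_2-\cos\theta_3)>4$, and cannot be completed. Apply (i) to the others.
\end{enumerate}

Put $\Phi=\frac4{15}\Pi$, so that our goal is $81\Phi\le1$. Counting orderings and the two signs, a pentagon contributes to $\Phi$ the product of the measures of its five lines, times $2W$, divided by the factorials of the multiplicities of its vectors. Thus proper pentagons contribute terms
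$$2W\,abcde,\qquad W\,a^2bcd,\qquad\tfrac12W\,a^2b^2c,$$
and the improper pentagons whose triangle lies in the hexagon $H=\{a,b,c\}$ contribute
\begin{equation}\label{improper}
abc\,(a^2+b^2+c^2)+2abc\sum_{d\notin H}d^2 .
\end{equation}
Let $w_H=a+b+c$. For $0\le K<1$ we have
\begin{equation}\label{three}
abc\,(a^2+b^2+c^2-Kw_H^2)\le(1-K)^3\,w_H^5/81 .
\end{equation}
Indeed, take $w_H=1$ and $q=ab+bc+ca$, so that $abc\le q^2/3$. If the left side is positive, it is at most $q\cdot q\cdot(1-K-2q)/3$, and we apply the arithmetic-geometric mean (AM--GM) inequality. For $K=0$, equality holds exactly when $a=b=c$.

\medskip\noindent\emph{Case 1: some hexagon $H$ has measure $w\ge7/10$.}
Let $r=1-w$. By (iii), the pentagons with at least three vectors in $H$ are those in (\ref{improper}), and they contribute at most $w^5/81+2w^3r^2/27$.

The remaining pentagons have distinct monomials, by (i) and (iii). Compare their coefficients with the multinomial coefficients in $(\sum_aa)^5$. The ratio is at most $W_0/60$, except for the monomials $a^3bc$ of hexagons other than $H$, where it is $1/20$. So these pentagons contribute at most $\frac{W_0}{60}(10w^2r^3+5wr^4)+\frac1{20}r^5$. Altogether,
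$$81\Phi\le w^5+6w^3r^2+33w^2r^3+17wr^4+5r^5 .$$
Subtracting from $(w+r)^5=1$ and writing $y=r/w\le3/7$, we get
$$1-81\Phi\ge w^4r\,(5+4y-23y^2-12y^3-4y^4).$$
The last factor is concave on $[0,3/7]$ and positive at both ends. So $81\Phi<1$ unless $r=0$, and then (\ref{three}) gives the theorem, with its equality case.

\medskip\noindent\emph{Case 2: every hexagon has measure less than $7/10$.}
We set aside the first term of (\ref{improper}) and charge all other terms to triples of distinct lines. By AM--GM,
$$2abcde\le\frac15\sum(abc)^{5/3},\qquad a^2bcd\le\frac13\sum a^2(bc)^{3/2},$$
where the first sum is over all ten triples, and the second over the three triples containing the repeated line. We use the second bound also for the terms $2abc\,d^2$ of (\ref{improper}). A term $\frac12Wa^2b^2c$ is charged in full to its own triple. No hexagon is charged.

Fix a triple $\{a,b,c\}$ that is not a hexagon. Put $s=a+b+c$, and measure its charges in units of $abc\,s^2$. Since $(abc)^{2/3}\le s^2/9$ and $a\sqrt{bc}\le s^2/8$, a proper pentagon on four or five lines charges at most $W_0/24$, and an improper one at most $1/12$. We claim that the total is at most $K=25/81$.

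\begin{itemize}
\item Suppose that two of the lines lie in one hexagon. By (ii) their relative sign is forced, so there are at most two proper pentagons. By (iii) neither is on three lines only. Just one improper pentagon charges the triple. The total is at most $(W_0+1)/12<K$.

\item Suppose that the lines lie in three hexagons and carry no pentagon by themselves. By (iv) the total is at most $W_0/8<K$.

\item Otherwise, say $2\va+2\vb+\vc=0$. Then $\va\cdot\vc=\vb\cdot\vc=-1/4$ and $|\va-\vb\pm\vc|^2=19/4>4$. So the only other pentagon is the one containing $\va,\vb,-\vc$. Its other two vectors are distinct and have inner product $3/4$ with $\vc$, so it is on five lines. Scale to $s=1$ and let $y=\sqrt{ab}$, so that $c\le1-2y$. By AM--GM applied to $y^2/16,\,4yc,\,4yc$, the total is at most
$$W_0\Big(\frac{y^2}2+\frac{y^2/16+8yc}{15}\Big)\le W_0\Big(\frac{8y}{15}-\frac{9y^2}{16}\Big)\le W_0\cdot\frac{256}{2025}=K .$$
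\end{itemize}

Next, the sum of $abc\,(a+b+c)^2$ over all triples is at most $1/27$. It is enough to check this for finitely many lines with total measure one. The sum then equals $e_3-7e_4+15e_5$, evaluated at the measures of the lines. If we vary two measures and keep their sum fixed, it is an affine function of their product. Hence a maximizer with the fewest nonzero measures has them all equal. With $n$ equal measures the value is $9\binom n3/n^5\le1/27$.

Finally we restore the terms set aside, using (\ref{three}). Since $\sum_Hw_H^5\le0.7^5+0.3^5<1/5$ and $(1-K)^3<1/3$,
$$81\Phi\le3K+(1-K)^3\sum_Hw_H^5<\frac{25}{27}+\frac1{15}<1 .\qedhere$$
\end{proof}

\section{From the leading term to the exact optimum}

\begin{proof}[Proof of Theorem \ref{main}]
Suppose that the conclusion fails along a sequence of parameters with $\eps$, $t$ and $\lambda t^3$ tending to zero. All limits below are along this sequence or a subsequence. Put
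$$\eta=\sqrt{\lambda t^5}=o(t),\qquad A_*=\frac{\beta}{120}\cdot\frac5{108}.$$
By (\ref{taylor}), (\ref{expand}) and (\ref{weight}), a triangular grid $\mu_*$ with unit wave vectors has $J(\mu_*)=1+\eta^2(A_*+o(1))$.

\medskip\noindent\emph{Step 1: codes with three waves.}
Consider the codes with $\mu(\pm k_j)=p_j/2$, where $k_1+k_2+k_3=0$, $\sum_jp_j=1$ and $|k_j|=1+\eta\tau_j$. Up to isometry they are parametrized by $(p,\tau)$. The three phases are uniform subject to having product one, so all these codes have the same state space, and $Q$ is a $C^2$ function of the parameters. We claim that, in $C^2$ on a fixed ball around $p_j=1/3$, $\tau=0$,
\begin{equation}\label{limit}
\frac{J-1}{\eta^2}\ \longrightarrow\ \frac{g''(1)}2\sum_jp_j\tau_j^2+81A_*\,p_1p_2p_3\,(p_1^2+p_2^2+p_3^2).
\end{equation}
The first term is the limit of $(S-1)/\eta^2$. The rest is $A_3/t^2+A_4/t+A_5+tR$. Each term of $A_3$ and $A_4$ has two factors $m$ that vanish at $\tau=0$, each of which is $O(\eta)$ in $C^2$. So these terms are $O(\eta^2)=o(t^2)$. The limit of $A_5$ is given by (\ref{improper}), and $tR\to0$. This proves the claim.

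With $p_j=1/3+y_j$ we have $p_1p_2p_3\sum_jp_j^2=1/81-|y|^2/54+O(|y|^3)$. So the limit in (\ref{limit}) has a negative definite Hessian at the center, and $J$ is eventually strictly concave on a fixed smaller closed ball. Its unique maximizer there is invariant under cyclic shifts of the indices. It is therefore a triangular grid $G$, and $J(G)\ge J(\mu_*)$.

Since the conclusion fails, there is a code $\mu$, not a rotation of $G$, with $J(\mu)\ge J(G)$. We shall show that, up to isometry, $\mu$ belongs to this ball, a contradiction.

\medskip\noindent\emph{Step 2: three waves carry almost all of $\mu$.}
Let $D=1-S(\mu)$, so that $D\ge\gamma\Delta$ by (\ref{gap}). From $J(\mu)\ge J(\mu_*)$ and (\ref{expand}),
$$D\le C\lambda t^3\Delta+\eta^2\big(P_\eps(\nu)/120-A_*+C\sqrt\Delta+o(1)\big).$$
The first term on the right is eventually at most $D/2$. Hence $D=O(\eta^2)$, $\Delta\to0$, and
\begin{equation}\label{deficit}
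0\le D\le2\eta^2\big(P_\eps(\nu)/120-A_*+o(1)\big).
\end{equation}
Along a subsequence, $\nu$ converges weakly to a symmetric probability measure $\nu_\infty$ on the unit circle. The $5$-tuples with sum zero form a closed set, so $\limsup P_\eps(\nu)\le\beta\,\Pi(\nu_\infty)$. Comparing (\ref{deficit}) with Theorem \ref{pent}, we find that $\nu_\infty$ is uniform on the vertices of a regular hexagon, that $P_\eps(\nu)\to\beta\,\Pi(\nu_\infty)$, and that
\begin{equation}\label{small}
D=o(\eta^2),\qquad\Delta=o(\eta^2)=o(t^2).
\end{equation}

Take equal discs around the six vertices, so small that five vectors from the discs can sum to zero only if the centers do. Choose five discs, with repetition, whose centers sum to zero, and sample independently from $\nu$ conditioned on each. Because $P_\eps(\nu)\to\beta\,\Pi(\nu_\infty)$, the samples sum to \emph{exactly} zero with probability tending to one. This probability is at most the largest atom of any one sample. So a single atom carries almost all the mass of each disc, and these atoms satisfy the same five-term relations as the centers. By symmetry they are $\pm k_1,\pm k_2,\pm k_3$, and the relation for $(k_1,k_1,-k_1,k_2,k_3)$ says that $k_1+k_2+k_3=0$.

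\medskip\noindent\emph{Step 3: they carry all of it.}
Call these six vectors \emph{heavy} and all others \emph{light}. Let $p_j=2\mu(k_j)\to1/3$ and $r=1-\sum_jp_j\to0$. A light vector is \emph{far} if $\delta(k)>1/2$. Let $r'\le r$ be the power that is on far vectors or unused. Let $\mu_0$ be the heavy part of $\mu$, and let $\mu_1=\mu_0/(1-r)$.

Consider $A(\mu)-A(\mu_0)$. The two kernels differ by at most $r$, so the remainders in (\ref{taylor}) contribute $O(t^6r)$. The other contributions are the terms of $A_3,A_4,A_5$ with a light edge.
\begin{itemize}
\item Terms with a far edge contribute $O(t^3r')$.
\item A term with exactly one light edge, not far, is unbalanced. Indeed, balance would put its label in the lattice generated by $k_1,k_2$, whose light vectors have length at least $\sqrt3-o(1)>3/2$.
\item Terms with two or more light edges contribute $O(t^5r^2)$ through $A_5$. Through $A_3$ and $A_4$ they contribute $O(t^3r\Delta)$, by (\ref{term}), because for every edge $e$ there is a light edge other than $e$.
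\end{itemize}
By (\ref{small}), then, $A(\mu)-A(\mu_0)\le Ct^3r'+o(t^5)\,r$. On the other hand $A_3(\mu_0),A_4(\mu_0)=o(t^2)$ and $A_5(\mu_0)\to A_*$. So homogeneity gives
$$A(\mu_1)-A(\mu_0)=(5A_*+o(1))\,t^5r .$$
As for sensitivity, (\ref{gap}) gives $S(\mu)\le(1-r)S(\mu_1)+r-\gamma r'/4$, while $1-S(\mu_1)\le D/(1-r)=o(\eta^2)$. Adding up,
$$J(\mu_1)-J(\mu)\ge(\gamma/4-C\lambda t^3)\,r'+(5A_*+o(1))\,\eta^2r .$$
This is eventually positive unless $r=0$. But by (\ref{small}) the parameters of $\mu_1$ tend to the center of the ball in Step 1, so $J(\mu_1)\le J(G)\le J(\mu)$. Hence $r=0$, and $\mu=\mu_1$ lies in the ball.
\end{proof}

Are the hypotheses needed? The bound on $\lambda$ is sharp up to its constant. A fixed code with the waves $k$ and $2k$ has $m(k,k,-2k)\ne0$ for small $\eps$, and so has accuracy of order $t^3$. For small $t$ it beats every triangular grid once $\lambda t^3$ is large. The bound on $t$ cannot be dropped either.

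\begin{proposition}\label{large}
Let $\eps=0$ and let $t$ be large. Every triangular grid has mean-square error at least a constant times $t^{-1/2}$. The code uniform on the twelfth roots of unity, which is two triangular grids at $30^\circ$, has $S=1$ and mean-square error $O(1/t)$.
\end{proposition}

\begin{proof}
For a triangular grid with $k_1+k_2+k_3=0$, choose $y$ with $k_2\cdot y=k_3\cdot y=\pi$. The equally likely states $(x,v)$ and $(x+y,-v)$ give signals that differ only at $\pm k_1$, by at most $2\sqrt t\,|\phi_{k_1}(v)|$. With probability of order $t^{-1/2}$ this is at most $2$ while $|v|$ is bounded below. On such pairs every decoder has a constant error.

For the second code let $I(y)=\sum_k\nu(k)\cos(k\cdot y)\,kk^T$, and put $v_\pm=v\pm v'$. The squared distance between the signals of $(x,v)$ and $(x+y,v')$ is
$$\tfrac t2\,v_+^T\big(I(0)-I(y)\big)v_++\tfrac t2\,v_-^T\big(I(0)+I(y)\big)v_- .$$
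The first term is nonnegative. A nonzero $v_-$ is orthogonal to no wave vector of at least one of the two grids, and the three angles $k_j\cdot y$ of that grid, having sum zero, cannot all be $\pi$ modulo $2\pi$. By compactness of the set of phases, the second term is at least a constant times $t|v-v'|^2$. So choosing the nearest signal has mean-square error $O(1/t)$.
\end{proof}

\section{Computing the sense of motion}

So far the decoder has been unrestricted. We now consider simple decoders, and the part of the task that two waves cannot do at all: telling $v$ from $-v$, as on a linear track of random orientation. A \emph{readout} is a real polynomial $U$ of degree at most four in the real and imaginary parts of finitely many $Y_k$. It may depend on the pair $\pm v$. Define the \emph{discriminability} of a code by
$$T(\mu)=\E_v\,\sup_U\ \frac{\big(\E[U\mid v]-\E[U\mid-v]\big)^2}{\operatorname{Var}[U\mid v]+\operatorname{Var}[U\mid-v]} .$$

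\begin{theorem}\label{cubic}
For every $\eps\ge0$ and every $t>0$, the triangular grid with unit wave vectors is the unique maximizer of $T$, up to rotation, among codes with $S=1$.
\end{theorem}

\begin{proof}
Reversing $v$ changes the distribution of $Y$ to that of $-Y$. So the even part of $U$ only adds variance, and we may take $U$ odd. Given $v$, the distribution of $Y$ is invariant under the shifts $Y_k\mapsto e^{ik\cdot y}Y_k$. Averaging $U$ over them keeps its mean and does not increase its variance. What survives is a combination of the real and imaginary parts of the products
$$M_H=i\,Y_{k_1}Y_{k_2}Y_{k_3},\qquad k_1+k_2+k_3=0,$$
one for each hexagon $H$. In particular, readouts of degree less than three are useless.

Let $p_j=2\mu(k_j)$ and $a_j=\sqrt{tp_j/2}\,\phi_{k_j}(v)$. The position cancels: $M_H=\prod_j(a_j+\xi_j')$, with independent standard complex Gaussians $\xi'_j$. So the $M_H$ are independent. Each has the real mean $a_1a_2a_3$, and uncorrelated real and imaginary parts of variance $(1+e_1(z)+e_2(z))/2$, where now $z_j=a_j^2$. By Cauchy--Schwarz,
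$$T(\mu)=4\sum_H\E_v\,h(z),\qquad h=\frac{e_3}{1+e_1+e_2}.$$
We have $h(wz)<w\,h(z)$ for $0<w<1$ and positive $z$. So dividing the power among several hexagons is strictly worse than giving it all to the best single one.

It remains to optimize $p$ within one hexagon. Write $z_j=p_jc_j$. The $c_j$ are almost surely positive, and their distribution is invariant under cyclic shifts. Now $1/h=1/h_1+1/h_2+1/h_3$, where $h_1=e_3/e_2$, $h_2=e_3/e_1$ and $h_3=e_3$. Thus $h$ is a concave, strictly increasing function of $(h_1,h_2,h_3)$. At $p_j=1/3$, cyclic shifts of $c$ leave each $h_i$ unchanged. By Jensen's inequality it suffices to show that the average of each $h_i$ over the three shifts of $c$ is largest at $p_j=1/3$, uniquely so for one $i$.

For $h_1$ this follows from its concavity and symmetry. For $h_3$ it is AM--GM, with uniqueness. For $h_2$, Cauchy--Schwarz gives $1/\sum_jp_jc_j\le(\sum_jc_j/p_j)/e_1(c)^2$. So its average is at most $e_2(p)e_3(c)/(3e_1(c))\le e_3(c)/(9e_1(c))$, which is its value at $p_j=1/3$.
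\end{proof}

The best readout of the triangular grid is thus a single product of three Fourier coefficients. Up to sign, the same product serves for every track.

\section{Three dimensions}

The model (\ref{obs}) makes sense in $\R^3$. The least eigenvalue of $I$ is then at most $1/3$. Call a code \emph{maximally sensitive} if it attains this bound, that is, if all its power is on the unit sphere and $3I$ is the identity. We again ask for the sense of motion, now with an unrestricted decoder. Let the displacement be $\sigma\eps v$, where $v$ is known and $\sigma=\pm1$ is a fair sign, and define the accuracy by $A'(\mu)=\E\big[\E[\sigma\mid Y,v]^2\big]$.

Let $\mu_{\rm bcc}$ be uniform on the twelve unit vectors along the edges of a regular tetrahedron. It consists of six plane waves, and its periods form a body-centered cubic lattice.

\begin{theorem}\label{space}
If $\eps\ge0$ and $t>0$ are small enough, then $\mu_{\rm bcc}$ is the unique maximizer of $A'$, up to rotation, among maximally sensitive codes in $\R^3$.
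\end{theorem}

\begin{proof}
For a line $a$ let $w_a=6\mu(\va)$, so that $\sum_aw_a\va\va^T$ is the identity and $\sum_aw_a=3$. A hexagon is now a coplanar triple of lines at $60^\circ$. Two lines lie in at most one hexagon. Apply Lemma \ref{smooth} for fixed $v$ with $u=\sigma$, and average over $v$. As before, the vertices $1$ and $2$ must have odd degree at least three, so
$$A'(\mu)=c_\eps t^3\,V(\mu)+t^4R(\mu),\qquad V(\mu)=\sum_{\text{hexagons }\{a,b,c\}}w_aw_bw_c .$$
Here $c_\eps$ is bounded away from zero for small $\eps$, and $R$ is uniformly bounded and Lipschitz in the $\ell^1$ norm of $\mu$. The code $\mu_{\rm bcc}$ has $w_a=1/2$ and four hexagons, so $V(\mu_{\rm bcc})=1/2$.

Let $n_a$ be the sum of $w_b$ over the lines $b$ at $60^\circ$ to $a$. From $\sum_bw_b(\va\cdot\vb)^2=1$ we get $n_a\le4(1-w_a)$. By AM--GM within each hexagon,
\begin{equation}\label{bcc}
6V\le\sum_aw_a^2\,n_a\le\sum_a4w_a^2(1-w_a)=3-E,\qquad E=\sum_aw_a(1-2w_a)^2 .
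\end{equation}

Suppose that $A'(\mu)\ge A'(\mu_{\rm bcc})$. Then $V=1/2-O(t)$ and $E=O(t)$. The lines with $w_a\le1/4$ have total weight at most $4E$, and contribute $O(E)$ to $V$. The other lines, which we call heavy, have $w_a=1/2+O(\sqrt t)$. So there are exactly six heavy lines, and they form exactly four hexagons. The bound on $n_a$ puts each heavy line in at most two of these. Hence each is in exactly two, and any two of the hexagons share a line.

This fixes the geometry. The two hexagons through $a$ consist of $a$ and the lines of $\frac12\va\pm\frac{\sqrt3}2\mathbf n$ and $\frac12\va\pm\frac{\sqrt3}2\mathbf n'$, for unit vectors $\mathbf n\ne\pm\mathbf n'$ orthogonal to $\va$. A third hexagon contains a line other than $a$ from each, which forces $|\mathbf n\cdot\mathbf n'|=1/3$. Its remaining line is the sixth. So the heavy lines are those of $\mu_{\rm bcc}$, after a rotation.

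Their six matrices $\va\va^T$ are linearly independent, and half their sum is the identity. Therefore the heavy weights are $1/2+O(E)$, and $\|\mu-\mu_{\rm bcc}\|_1=O(E)$. Now (\ref{bcc}) and the Lipschitz bound on $R$ give $E\le CtE$. For small $t$ this means $E=0$ and $\mu=\mu_{\rm bcc}$.
\end{proof}

\section{Discussion}

What, in this model, is the angle of $120^\circ$ for? The noise chooses the wavelength, as in \cite{P}. The angle lets the change in firing rates distinguish a step from its reverse. Two waves of equal length with two phases each, which is four populations of sinusoids, cannot do this at any noise level. Three waves can, and under the hypotheses of Theorem \ref{main} no further wave is worth its power.

The results have limits. The constant $\kappa$ comes from compactness and is not explicit. In the range of Theorem \ref{main} the accuracy gained from one step is only of order $t^5$, so the theorem says which code is best, and not that one step can be decoded well. Theorem \ref{cubic} is our only optimality result for strong signals. Our criteria see only the power spectrum, so they determine neither the phases $\alpha_j$ nor how the three waves are shared among cells. A decoder that also sees the firing rates themselves faces a different problem. In three dimensions we have treated only the sense of motion, and recordings in bats and rats show no global lattice \cite{Gin,Gri}.

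Proposition \ref{large} points to the next question. When the noise is weak, a single triangular grid is hurt by three blind axes, and a second, rotated grid repairs them. Is the most accurate code with $S=1$ a union of triangular grids at every noise level? If so, the requirement that selects the angle would also give a reason for having several orientations.

\end{document}
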